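# Universal Approximation of Equi-Invariant Q-Functions via Random Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Song et al. that four-layer weight-shared networks approximate every continuous equi-invariant Q-function, and give a short elementary proof built on two ideas. First, we round the items independently at random to a finite set. Second, we label the points of that set by primes, so that each Q-value becomes a polynomial in one product of labels. Taking the expectation gives, in closed form, a four-layer weight-shared network with activations exp, log and exp. It remains only to approximate these two functions of one variable. The proof uses no symmetric polynomials, no Stone–Weierstrass theorem and no multivariate universal approximation theorem. We also show that the companion statement on local optimality is false as stated, and prove its first-order version.

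## 1 Introduction

Picture a dispatcher who sends out taxis one at a time from a fleet of $N$. Some taxis already have orders (*selected items*), and the others are waiting (*unselected items*). The value of sending a waiting taxi (*Q-value*) depends on its own position and on those of all the others, but not on how the fleet is numbered. Song et al. [2019] call this symmetry *equi-invariance* (EI). They build it into a Q-network by tying weights, which they call *intra-sharing* (I-sharing).

Their main guarantee of expressive power, their Theorem 2, says that four I-shared layers approximate any continuous EI function. In this paper, we reprove it by combining two ideas:

**D1. Random rounding.** Each item is rounded, independently of the others, to a point of a finite set. The expected Q-value after rounding is close to the original one.

**D2. Prime labels.** A product of primes records a multiset and forgets its order. On rounded states, a Q-value is therefore a function of one integer with finitely many possible values, and hence a polynomial in that integer.

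The ideas fit together because each power of this integer is a product over the items, so its expectation factorizes. The resulting formula is already an I-shared network. Both kinds of items, all output rows and all feature dimensions are handled at once. The only approximation result needed concerns exp and log on an interval, and for ReLU it is piecewise linear interpolation.

### 1.1 Related Work

**Universality via Symmetric Polynomials.** Song et al. [2019] invoke the continuous inversion of power sums from [Zaheer et al., 2017], which is proved there for scalar items. They then apply the multivariate theorem of Cybenko [1989] to the inner and outer functions. Segol and Lipman [2020] and Hutter [2020] treat vector items. They approximate by polynomials, symmetrize, express the result through multisymmetric power sums, and apply a multivariate universal approximation theorem.

**Universality via Separation.** Pevný and Kovařík [2019] show that pooled features separate probability measures, and then apply Stone–Weierstrass and multivariate universal approximation. Pacini et al. [2025] develop a general separation approach for equivariant networks. Such arguments are short once these two density theorems are granted. Ours needs neither.

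**Constructive Proofs.** The closest work is [Han et al., 2019], which approximates invariant functions by sums of exponentials of pooled logarithms. This is also the outer shape of our formula (5). Han et al. symmetrize monomials or lattice indicators and expand the resulting permanents by Ryser's formula, after which the multivariate item features still have to be realized by networks. Here independence replaces the permanents, and the features come out as network layers. Siegel et al. [2026] obtain approximation rates, which we do not, by a more elaborate construction of deeper ReLU networks.

**Borrowed Ideas.** Approximating a function by its expectation at a random grid point is the idea of Bernstein [1912]. Encoding by primes is Gödel numbering, and we recall its use for multiset functions on countable domains from [Wagstaff et al., 2019]. Our contribution is to combine these devices into a complete proof. We are not aware of an earlier proof of this kind.

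**Loss Surfaces under Parameter Sharing.** Our Theorem 2(i) is an instance of symmetric criticality [Palais, 1979]. Nordenfors et al. [2023] prove such a statement for equivariant networks and show that stability need not transfer. Theorem 2(ii) exhibits this failure in the setting of Song et al.

## 2 Preliminary

### 2.1 Equi-Invariance

Fix $0\le k<N$. Let the information space $\mathcal I$ and the command space $\mathcal C$ be nonempty compact subsets of Euclidean spaces, and put $\mathcal X=\mathcal I\times\mathcal C$. A state is
$$s=(z_1,\dots,z_N)\in\mathcal S_k:=\mathcal X^k\times\mathcal I^{N-k}.$$
The first $k$ entries have *type* $x$ (selected), and the others have type $i$ (unselected). The group $G=S_k\times S_{N-k}$ permutes entries within each type. We write $|\cdot|$ for the Euclidean norm.

A function $Q^\star:\mathcal S_k\to\mathbb R^{(N-k)\times C}$ has one row $Q^\star(s)_n\in\mathbb R^C$ for each $n>k$. It is *EI* if
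$$Q^\star(\sigma s)_{\sigma(n)}=Q^\star(s)_n\qquad\text{for all }\sigma\in G,\ s\in\mathcal S_k,\ n>k.\tag{1}$$

### 2.2 I-Shared Networks

An *I-shared affine map* sends feature vectors $h_1,\dots,h_N$ to
$$h'_n=W_\tau h_n+W_{\tau,x}\bar h_x+W_{\tau,i}\bar h_i+b_\tau .\tag{2}$$
Here $\tau$ is the type of entry $n$, and $\bar h_x,\bar h_i$ are the means over the two types. Terms of type $x$ are omitted when $k=0$. A *$D$-layer I-shared network* is
$$Q_\theta=A_D\circ\rho\circ\cdots\circ\rho\circ A_1,$$
where each $A_j$ has the form (2), the activation $\rho$ acts coordinatewise, and $A_D$ outputs only the rows $n>k$. The output layer is affine, as in the universality proof of Song et al.

We use one standard result, in one variable only.

**Fact** [Leshno et al., 1993]. *Let $\rho:\mathbb R\to\mathbb R$ be continuous and not a polynomial. Every continuous function $h$ on a compact interval is a uniform limit of finite sums $v\mapsto a_0+\sum_m a_m\rho(b_mv+d_m)$.*

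For the usual activations, these sums can be written down from a fine grid $v_0<v_1<\cdots$. For ReLU, take the piecewise linear interpolant of $h$. For a continuous sigmoid with limits $0$ and $1$, take the staircase $h(v_0)+\sum_{m\ge1}(h(v_m)-h(v_{m-1}))\,\rho(\lambda(v-v_m))$ with $\lambda$ large.

## 3 Methods

In this section, we fix a continuous EI function $Q^\star$ and $\epsilon>0$, and construct a network with activations exp, log and exp.

### 3.1 Random Rounding

By uniform continuity, choose $\delta>0$ such that moving every entry of a state by at most $2\delta$ changes $Q^\star$ by at most $\epsilon/4$. Choose finite sets $T_x\subset\mathcal X$ and $T_i\subset\mathcal I$ that come within $\delta$ of every point of $\mathcal X$ and $\mathcal I$, respectively. Let $T$ be their disjoint union.

For $\beta>0$, round an entry $z$ of type $\tau$ to a random point $\hat z\in T_\tau$, choosing $t$ with probability proportional to
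$$w_t(z):=\exp\big(\beta(2\,t\cdot z-|t|^2)\big)=e^{\beta|z|^2}e^{-\beta|z-t|^2}.$$
Rounding the entries of $s$ independently gives a random state $\hat s$.

Some point of $T_\tau$ is within $\delta$ of $z$, so each point farther than $2\delta$ from $z$ has probability at most $e^{-3\beta\delta^2}$. By the union bound, for a sufficiently large $\beta$ and all $s$,
$$|Q^\star(s)-\mathbb E\,Q^\star(\hat s)|\le\frac\epsilon4+2\max|Q^\star|\cdot N\,|T|\,e^{-3\beta\delta^2}<\frac\epsilon2.\tag{3}$$

### 3.2 Prime Labels

Give each $t\in T$ two primes $p(t)$ and $q(t)$, with all $2|T|$ primes distinct. For a state $u=(t_1,\dots,t_N)$ with entries in $T$ and a row $n>k$, put
$$P_n(u):=q(t_n)\prod_{l\ne n}p(t_l).$$
Suppose that $P_n(u)=P_{n'}(u')$. By unique factorization, $t_n=t'_{n'}$, and the remaining entries of $u$ and $u'$ agree up to order. Equal entries have equal types, so some $\sigma\in G$ satisfies $\sigma u=u'$ and $\sigma(n)=n'$. Then (1) gives $Q^\star(u)_n=Q^\star(u')_{n'}$.

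Thus $Q^\star(u)_n$ depends only on the integer $P_n(u)$, which takes finitely many values. Lagrange interpolation gives $c_0,\dots,c_R\in\mathbb R^C$ such that, for all such $u$ and $n$,
$$Q^\star(u)_n=\sum_{r=0}^R c_r\,P_n(u)^r.\tag{4}$$

### 3.3 The Expectation as a Network

Put $u=\hat s$ in (4) and take expectations. By independence,
$$
\begin{aligned}
\mathbb E\,Q^\star(\hat s)_n&=\sum_{r=0}^R c_r\;\mathbb E\big[q(\hat z_n)^r\big]\prod_{l\ne n}\mathbb E\big[p(\hat z_l)^r\big]\\
&=\sum_{r=0}^R c_r\exp\Big(f_r(z_n)-g_r(z_n)+\sum_{l=1}^N g_r(z_l)\Big).
\end{aligned}\tag{5}
$$
Here, for $z$ of type $\tau$,
$$g_r(z):=\log\mathbb E\big[p(\hat z)^r\big]=\log\sum_{t\in T_\tau}p(t)^rw_t(z)-\log\sum_{t\in T_\tau}w_t(z),$$
and $f_r$ is defined in the same way with $q$ in place of $p$. We read (5) from the inside out:

| Layer | Affine map at entry $n$ (of type $\tau$) | Activation |
|---|---|---|
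| 1 | $\beta(2\,t\cdot z_n-t\cdot t)$, for $t\in T_\tau$ | exp |
| 2 | $\sum_t p(t)^rw_t(z_n)$ and $\sum_t q(t)^rw_t(z_n)$, for $0\le r\le R$ | log |
| 3 | $f_r(z_n)-g_r(z_n)+\sum_l g_r(z_l)$, for $0\le r\le R$ | exp |
| 4 | the linear combination with coefficients $c_r$ | none |

Layers 1, 2 and 4 act on each entry separately, with weights that depend only on its type. In layer 3, $f_r$ and $g_r$ are differences of outputs of layer 2, where $r=0$ supplies $\log\sum_t w_t$. The sum over $l$ is $k$ times one mean plus $N-k$ times the other. So all four maps have the form (2). Together with (3), this proves the following.

**Proposition 1 (Exp–Log–Exp Network).** *There are I-shared affine maps $A_1,\dots,A_4$ such that*
$$A_4\circ\exp\circ A_3\circ\log\circ A_2\circ\exp\circ A_1$$
*is within $\epsilon/2$ of $Q^\star$ on $\mathcal S_k$, and the logarithm receives only positive inputs.*

## 4 Intra-Sharing: Universal Approximation and Relative Stationarity

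We now state two theorems. Their proofs are in Appendix A.

**Universal Approximation.** Changing the activations in Proposition 1 gives Theorem 2 of Song et al.

**Theorem 1 (Universal Approximation).** *Let $\mathcal I$ and $\mathcal C$ be compact, let $Q^\star:\mathcal S_k\to\mathbb R^{(N-k)\times C}$ be continuous and EI, and let $\rho$ be continuous and not a polynomial. For every $\epsilon>0$, some four-layer I-shared network $Q_\theta$ with activation $\rho$ and finitely many neurons satisfies*
$$|Q^\star(s)-Q_\theta(s)|<\epsilon\qquad\text{for all }s\in\mathcal S_k.$$

Continuity of $Q^\star$ is implicit in the original statement and is used in its proof. It is also necessary, since a uniform limit of continuous networks is continuous. Our hypothesis on $\rho$ covers ReLU as well as the sigmoids to which the original proof applies.

**Relative Stationarity.** The other theorem of Song et al., which is independent of universality, compares shared and unshared weights. Let $\Omega$ be the parameter space of a network with the same neurons but arbitrary affine maps, and let $\Theta\subset\Omega$ be the subspace of I-shared parameters. For an EI function $Q^\star$ and a finite batch $B\subset\mathcal S_k$, put
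$$L(\omega):=\sum_{\sigma\in G}\sum_{s\in B}|Q_\omega(\sigma s)-Q^\star(\sigma s)|^2 .$$
Their Theorem 1 asserts that a local minimum of $L|_\Theta$ is a local minimum of $L$. Its proof assumes that a point which is not a local minimum has a negative directional derivative, and this fails at saddle points.

**Theorem 2 (Relative Stationarity).**

*(i) If $\rho$ is differentiable, every stationary point of $L|_\Theta$ is a stationary point of $L$.*

*(ii) For $\rho=\tanh$, even a global minimum of $L|_\Theta$ need not be a local minimum of $L$.*

## 5 Conclusion

After independent rounding, the expectation of an EI function is exactly a four-layer I-shared network with activations exp, log and exp. This reduces the universality of I-sharing to approximating two functions of one variable. The widths and weights are very large, so the result, like the original one, concerns expressive power and not efficiency.

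## Appendix A: Proofs of the Theorems

### A.1 Universal Approximation: Theorem 1

*Proof.* Replace the three activations in Proposition 1 by sums from the Fact, one at a time, from the last to the first.

At each step the earlier layers are still unchanged. The inputs of the activation being replaced therefore lie in a compact interval, which for log can be taken inside $(0,\infty)$. The later layers involve only affine maps and $\rho$, so their composition is uniformly continuous on bounded sets. Hence a sufficiently accurate replacement changes the output by less than $\epsilon/6$ on all of $\mathcal S_k$. The total error is less than $\epsilon/2+3\cdot\epsilon/6=\epsilon$.

Each replacement has the form $U'\circ\rho\circ U$, where $U$ and $U'$ are affine maps that act on each entry separately and identically within a type. Such maps commute with the means in (2), so they merge with the neighboring $A_j$ into I-shared affine maps. The result is a four-layer I-shared network with activation $\rho$. ∎

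### A.2 Relative Stationarity: Theorem 2

*Proof of (i).* Let $G$ act on $\Omega$ by $A_j\mapsto\sigma\circ A_j\circ\sigma^{-1}$, which permutes the weights. A map is fixed exactly when its bias at entry $n$ depends only on the type of $n$, and its block from entry $l$ to entry $n$ depends only on their types and on whether $l=n$. So the fixed subspace is $\Theta$.

Since $Q_{\sigma\omega}=\sigma\circ Q_\omega\circ\sigma^{-1}$ and $Q^\star$ is EI, we have $L(\sigma\omega)=L(\omega)$. For $\theta\in\Theta$, the gradient $\nabla L(\theta)$ is therefore fixed by $G$, and so lies in $\Theta$. At a stationary point of $L|_\Theta$ it is also orthogonal to $\Theta$, hence zero. ∎

*Proof of (ii).* Take $k=0$, $N=4$, $C=1$, $\mathcal I=[-1,1]$, and two layers of any width. Let $B$ consist of
$$s^1=(0,0,0,0),\qquad s^2=(1,-1,0,0),\qquad s^3=(1,-1,1,-1).$$
Let every row of $Q^\star(s)$ equal $\tfrac34(|s|^2-2)^2-2$. Its values on the three states are $1,-2,1$.

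On states of mean zero, the outputs of a two-layer I-shared network sum to $\sum_n h(z_n)$ for some function $h$. The entries of $s^1$ and $s^3$ together form two copies of the entries of $s^2$. Hence $\sum_{s\in B}Q_\theta(s)\cdot Q^\star(s)=0$, and
$$L(\theta)=L(0)+24\sum_{s\in B}|Q_\theta(s)|^2\qquad(\theta\in\Theta).$$
So $0$ is a global minimum of $L|_\Theta$.

Now take the unshared network whose first output is $a\tanh(b+\eta(z_1+z_2))$, with all other weights zero. Over the 24 permutations, $z_1+z_2$ takes the following values:

- for $s^1$, always $0$;
- for $s^2$, each of $0,1,-1$ eight times;
- for $s^3$, the value $0$ sixteen times and each of $2,-2$ four times.

For fixed $b$ and $\eta$, the loss is therefore $L(0)-8a\Delta+O(a^2)$, where
$$\Delta=\sum_{j=-2}^{2}(-1)^j\binom4{j+2}\tanh(b+j\eta)=\eta^4\tanh^{(4)}(b)+O(\eta^6).$$
Since $\tanh^{(4)}(b)=16b+O(b^3)$, there are arbitrarily small $b$ and $\eta$ with $\Delta\ne0$. A sufficiently small $a$ with the sign of $\Delta$ then gives a loss below $L(0)$. Thus $0$ is not a local minimum of $L$. ∎
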